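# DP-Chebyshev: Round-Optimal Differentially Private PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of adaptivity it takes to privately compute the principal component of $n$ i.i.d. samples in $d$ dimensions. One application of the Gaussian mechanism succeeds with $n=\tilde O(d^{3/2}/\varepsilon)$ samples, while iterative methods such as DP-PCA succeed with $n=\tilde O(d/\varepsilon)$. We determine the whole trade-off between these two points. Let $\kappa=\lambda_1/(\lambda_1-\lambda_2)$. For single-pass algorithms that apply the Gaussian mechanism to arbitrary nonlinear statistics of matrix-valued samples in $r$ rounds, the optimal sample size is
$$\frac{d^{3/2}}{\varepsilon}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{r},$$
up to logarithms and powers of $\kappa$, until it reaches $d/\varepsilon$. For $\kappa=d^{o(1)}$, this shows that $(i)$ no constant number of rounds improves the exponent $3/2$, and $(ii)$ near-linear sample size takes $\Theta(\sqrt\kappa\log d)$ rounds, with an explicit leading constant. Under local differential privacy with arbitrary randomizers, the optimal sample size is the square of this expression. A private block Chebyshev iteration attains both rates.

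## 1 Introduction

Differentially private Principal Component Analysis (PCA) has two standard solutions. The first perturbs the empirical covariance once [2], and needs about $d^{3/2}/\varepsilon$ samples. The second repeatedly privatizes the product of the data with the current iterate [3]. Liu, Kong, Jain, and Oh [1] showed that, on light-tailed i.i.d. data, the second approach needs only $\tilde O(d/\varepsilon)$ samples and a single pass. Their algorithm, DP-PCA, processes $\Theta(\log^2 n)$ minibatches in sequence.

This saving of $\sqrt d$ comes with a cost in adaptivity. In a federated deployment, each minibatch is a round in which a query is broadcast and a noisy aggregate is collected. This raises a basic question: *how many rounds does it take to get from $d^{3/2}$ samples to $d$?*

Two or three rounds might plausibly suffice. A query can be any function of a sample, it can have any dimension, and it can depend arbitrarily on earlier answers. We show that this freedom does not help. Define
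$$\rho:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad r_*:=\frac{\log d}{2\log\rho}.$$
For $r\le r_*$, the optimal sample size with $r$ rounds is $\tilde\Theta(d^{3/2}\rho^{-r}/\varepsilon)$ (Theorem 5.1). Thus the classical convergence rate of the Chebyshev iteration is the information-theoretic value of a round. The corresponding rate under local privacy is $\tilde\Theta(d^3\rho^{-2r}/\varepsilon^2)$. For moderate $\kappa$, the local lower bound also holds for Gaussian vectors, up to a factor $d^{o(1)}$ (Theorem 5.3).

Section 2 defines the model and Section 3 gives the algorithm. Section 4 explains why known lower bounds for matrix–vector queries do not show that it is optimal. Section 5 states the main results. Section 6 presents the two ingredients of the lower bound, and the appendix contains complete proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For random $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$, and define $\|X\|_{L^q,F}$ likewise. The symmetric matrices $\mathrm{Sym}_d$ carry the Frobenius inner product, which defines gradients and standard Gaussians on that space. For an orthogonal projection $P$, let $P^\perp=I-P$. Throughout, $d$ is large, $p=2\lceil\log d\rceil$, and $c,C$ are positive constants. Tildes hide factors polynomial in $\kappa$, $\log d$, $\log(1/\varepsilon)$, and $\log(1/\delta)$.

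## 2 Problem formulation and background on DP

We use the random matrix model of [1], with the scale normalized and the tail parameters of constant order. Let $2\le\kappa\le d^{1/20}$.

**Assumption 1.** The samples $A_1,\dots,A_n\in\mathbb R^{d\times d}$ are i.i.d. and satisfy:

- **A.1.** $\Sigma:=\mathbb E A_i$ is positive semidefinite (PSD), with $1\le\lambda_1\le2$ and $\lambda_2\le1-1/\kappa$.
- **A.2.** $\mathbb E\exp(|u^\top(A_i-\Sigma)w|/K_0)\le2$ for all unit $u,w$, where $K_0$ is a large universal constant.

Examples are $A_i=x_ix_i^\top$ with $x_i\sim\mathcal N(0,\Sigma)$, and $A_i=\Sigma+Z_i$ with Gaussian matrix noise. An algorithm *succeeds* if, for every such distribution, it returns a unit vector with $\sin(\hat v,v_1)\le1/2$ with probability at least $0.9$. Here $v_1$ is the top eigenvector of $\Sigma$.

### 2.1 Background on Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if replacing one sample raises the probability of any output event by at most a factor $e^\varepsilon$, plus $\delta$. We take $\varepsilon\in(0,1)$ and $\delta\in(0,1/d]$, and set
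$$\mu:=\varepsilon/\sqrt{2\log(1.25/\delta)}.$$
Adding standard Gaussian noise to a statistic of Euclidean sensitivity $\mu$ is $(\varepsilon,\delta)$-DP [4].

**Definition 2.1 (Protocols).** An $r$-round protocol uses a fresh batch of samples in each round, with at most $n$ samples in total. All choices in a round may depend on public randomness and on what earlier rounds released.

- A *Gaussian protocol* chooses a dimension $D$ and maps $\phi_i:\mathbb R^{d\times d}\to\mathbb R^D$ whose ranges have diameter at most $\mu$. It releases $\sum_i\phi_i(A_i)+\mathcal N(0,I_D)$, summed over the batch.
- A *local protocol* chooses an $(\varepsilon,0)$-DP randomizer for each sample in the batch and releases all their outputs.

The estimate $\hat v$ is any function of the transcript.

There is no restriction on computation. Gaussian protocols are $(\varepsilon,\delta)$-DP because the batches are disjoint. They include covariance perturbation, as well as single-pass DP-SGD and noisy power methods with any adaptively chosen clipping, centering, or preconditioning.

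### 2.2 Comparisons with existing results in private PCA

DP-PCA [1] uses $\Theta(\log^2n)$ minibatches when $n\ge e^{\kappa^2}$, and $\Theta(\kappa^2\log^2n)$ otherwise. Its simpler clipped variant [1, Section 4] is a Gaussian protocol. Recent work removes the eigengap assumption using full-batch iterations [5, 6] and treats rank-$k$ PCA [7]. The minimax lower bounds in [1, 8] are linear in $d$ and do not depend on the number of rounds. We are not aware of a previous tight trade-off between rounds and samples for general spectra in either model.

## 3 First attempt: making Chebyshev iteration private

A random $k$-dimensional subspace has overlap about $\sqrt{k/d}$ with $v_1$. A Chebyshev step multiplies the overlap by $\rho$, and privatizing a step takes about $d\sqrt k/\varepsilon$ samples. This suggests a block size $k\approx d\rho^{-2r}$.

> **Algorithm 1: DP-Chebyshev**
>
> 1. Set $k=\lceil C(r+1)^2d\rho^{-2r}\rceil$ and $n_0=\lfloor n/r\rfloor$.
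> 2. Draw a uniformly random $X_0\in\mathbb R^{d\times k}$ with orthonormal columns. Set $X_{-1}=0$.
> 3. For $t=0,\dots,r-1$, take $n_0$ fresh samples, set $R_t=C\sqrt{dk}\log(nd)\|X_t\|$, and compute
> $$G_t=\frac1{n_0}\Big(\sum_i\mathrm{clip}_{R_t}(A_iX_t)+\frac{2R_t}{\mu}N_t\Big),\qquad X_{t+1}=\frac{4G_t}{1-1/\kappa}-2X_t-X_{t-1}.$$
> Clipping is in Frobenius norm, and $N_t$ has i.i.d. $\mathcal N(0,1)$ entries.
> 4. Return the top left singular vector of $X_r$.
>
> If $k>d$, use one round with $X_0=I$ and return the top left singular vector of $G_0$.

The local version forms $G_t$ by averaging the outputs of the unbiased Euclidean randomizer of [9], applied to each clipped term.

**Theorem 3.1 (Utility).** For $1\le r\le r_*$, Algorithm 1 succeeds with $n=\tilde O(d^{3/2}\rho^{-r}/\varepsilon)$ samples. Its local version succeeds with $n=\tilde O(d^3\rho^{-2r}/\varepsilon^2)$ samples.

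The proof is in Appendix D. The algorithm is built from standard parts [3, 10]. Our main contribution is the matching lower bound.

## 4 Two remaining challenges

Simchowitz, El Alaoui, and Recht [11] proved that finding a top eigenvector takes $\Omega(\sqrt\kappa\log d)$ exact matrix–vector products. They hide a spike in a Wigner matrix, and use the fact that the unqueried part of the noise stays Gaussian. We use the same ensemble, but face two obstacles.

**First challenge: the protocol learns a great deal about the noise.** With $\varepsilon n=d^{1.4}$, one round can measure all $d^2$ entries weakly and collect about $d^{1.8}$ nats about $\Sigma$. This far exceeds the $O(d)$ nats needed to locate $v_1$. No part of the matrix is unqueried, and its posterior need not be close to Gaussian.

**Second challenge: the queries are nonlinear.** The directions that a query measures depend on the unknown $\Sigma$. They also depend on the realized noise, since the covariance and higher cumulants of a sum carry information. We cannot afford to lose even a constant factor per round, because $\rho\approx1+2/\sqrt\kappa$.

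## 5 The optimal trade-off between rounds and samples

Let $n_{\rm G}(r)$ and $n_{\rm L}(r)$ be the smallest sample sizes at which some $r$-round Gaussian or local protocol succeeds.

**Theorem 5.1.** For every $1\le r\le r_*$,
$$n_{\rm G}(r)=\tilde\Theta\Big(\frac{d^{3/2}}{\varepsilon\,\rho^{r}}\Big),\qquad n_{\rm L}(r)=\tilde\Theta\Big(\frac{d^{3}}{\varepsilon^2\rho^{2r}}\Big).$$
Both lower bounds hold when $A_i-\Sigma$ is a symmetric Gaussian matrix with a known distribution.

The hidden factors contain nothing exponential in $r$. Solving for $r$ therefore gives the leading constant.

**Corollary 5.2 (Round complexity).** Suppose that $\kappa$, $\log(1/\varepsilon)$, and $\log(1/\delta)$ are at most $d^{o(1)}$, and fix $a\in(0,1/2)$. The least number of rounds in which a Gaussian protocol succeeds with $d^{3/2-a}/\varepsilon$ samples is
$$(a+o(1))\,\frac{\log d}{\log\rho}.$$
The same holds for local protocols with $d^{3-2a}/\varepsilon^2$ samples.

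In particular, $(1+o(1))r_*$ rounds are necessary and sufficient for a Gaussian protocol to reach $d^{1+o(1)}/\varepsilon$ samples. For large $\kappa$, we have $r_*\approx\frac14\sqrt\kappa\log d$.

**Theorem 5.3 (Lower bound; Gaussian distribution).** Suppose that $\log\kappa=o(\sqrt{\log d})$ and $r\le r_*$. Consider an $r$-round local protocol that succeeds whenever $A_i=x_ix_i^\top$, with $x_i\sim\mathcal N(0,\Sigma)$ and $\Sigma$ satisfying A.1. It needs
$$n\ge d^{3-o(1)}\rho^{-2r}/\varepsilon^2 .$$

**Remarks on the assumptions.** The lower bounds count rounds of the two mechanisms in Definition 2.1. They do not constrain a curator who can compute arbitrarily on the pooled data. Within the model, they show that the number of minibatches must grow with $\kappa$. For example, if $\kappa=\log^3d$ and $\varepsilon$ is constant, a schedule of $O(\log^2n)$ rounds forces $n\ge d^{3/2-o(1)}$.

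## 6 Controlling the information in a private round

Let $v$ be uniform on the unit sphere. Let $W\in\mathrm{Sym}_d$ be independent of $v$, with density proportional to $\exp(-d\|W\|_F^2/4)$. Put
$$S=W+\theta vv^\top,\qquad\theta\approx\rho .$$
We generate data in two ways. Each adds independent Gaussian noise to a *clean sample*.

- **Matrix data.** A sample is $S+Z+Z'$, where $Z,Z'$ are standard Gaussians in $\mathrm{Sym}_d$. A clean sample is $S+Z$.
- **Vector data.** Fix a small constant $\eta>0$ and let $\Sigma^\circ=(2+2\eta)I+S$. A clean sample is $x^\circ\sim\mathcal N(0,\Sigma^\circ)$, and a sample is $x^\circ+\mathcal N(0,\eta I)$. Constants for this model may depend on $\eta$. Appendix C.5 handles the unlikely event that $\Sigma^\circ$ is not well conditioned.

**Step 1: a recursion that tolerates side information.** Consider an experiment with stages $0,\dots,T$ and history $\mathcal H_t$. The initial history $\mathcal H_{-1}$ consists of public randomness.

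At stage $t$, a projection $P_t\succeq P_{t-1}$ is chosen from $\mathcal H_{t-1}$, with $P_0=0$. The product $SP_t$ is revealed exactly. Then an observation $Y_t$ is drawn from a density $f_t(y\mid S,\mathcal H_{t-1})$. We require the likelihood to be locally Lipschitz in $S$, with square-integrable *scores*
$$B_t:=\nabla_S\log f_t(Y_t\mid S,\mathcal H_{t-1})\in\mathrm{Sym}_d .$$
Define
$$\alpha_t:=\sqrt{\frac{2I(v;\mathcal H_t)}{d-2}},\qquad e_{j,s}:=\frac1d\,\|P_s^\perp B_jP_s^\perp v\|_{L^2}\quad(j\le s).$$

**Proposition 6.1.** If every $P_t$ has rank at most $K$, then
$$\alpha_t\le\frac{\theta d}{d-2}\Big(\alpha_{t-1}+2\sqrt{K/d}+10\sum_{0\le j\le s\le t}e_{j,s}\Big).$$

The observations may reveal any amount about $W$. Only the action of their scores on $v$ enters the bound, which resolves the first challenge.

**Step 2: removing the strong directions of a round.** Let $m=\mu n$ for Gaussian protocols and $m=\varepsilon\sqrt n$ for local ones. Let $Y_0$ contain $k$ independent clean samples and, for matrix data, $k$ further independent ordinary samples. The protocol sees neither $Y_0$ nor the products $SP_t$.

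**Lemma 6.2.** Let $Y_t$ be one round of a Gaussian protocol on matrix data, or of a local protocol on either kind of data. Then $\mathbb E\|B_t\|_F^2\le Cm^2$. Moreover, there are an $\mathcal H_{t-1}$-measurable subspace $V_t$ of dimension at most $k$, and a random symmetric $\tilde B_t$ that agrees with $B_t$ as a quadratic form on $V_t^\perp$, such that
$$\|\tilde B_t\|_{L^p}\le u,\qquad\|\tilde B_tv\|_{L^2}\le u\big(\alpha_{t-1}+\sqrt{k/d}\big),$$
where $u:=C\log^3d\,\big(m/\sqrt k+\sqrt m+1\big)$.

The spectral norm bound is needed because later projections $P_s$ may depend on the noise in round $t$.

### 6.1 Proof sketch of Theorem 5.1

Take $k=\tilde\Theta(1+m^2/d^2)$, so that $u\ll d$. Let $P_t$ project onto $V_1+\dots+V_t$. The error terms in Proposition 6.1 then have little effect, and $\alpha_r\le\tilde O(\rho^r\sqrt{k/d})$. Success requires $\alpha_r\ge c/\sqrt\kappa$. Together with a simpler bound $m\ge\tilde\Omega(d)$, this gives $m\ge\tilde\Omega(d^{3/2}\rho^{-r})$.

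## 7 Discussion

Within the two protocol models, the improvement of iterative PCA over covariance perturbation is inherently sequential. Arbitrary nonlinear queries achieve it no faster than the Chebyshev iteration.

Three questions remain. Our lower bounds use fresh samples in every round, and we do not know whether reusing samples helps. Our lower bound for Gaussian protocols uses matrix-valued samples, and we prove the version for $A_i=x_ix_i^\top$ only in the local model. Finally, we have not optimized the powers of $\kappa$ in the sample size.

# Appendix

## A Related work

**Query lower bounds.** The closest work is [11]. The deformed Wigner instance, and the idea that information about the spike grows geometrically, are taken from there. Further matrix–vector lower bounds appear in [13]. For low-rank matrix recovery from $d^{2-\Omega(1)}$ general linear measurements per round, [12] proves that $\Omega(\log d/\log\log d)$ rounds are needed. These works concern linear observations of a matrix.

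**Interaction in local privacy.** Separations between levels of interaction are studied in [14, 15], for other tasks.

**Techniques.** Fisher information bounds for local randomizers are developed in [16]. Log-Sobolev inequalities are used to pass from scores to mutual information for PCA in [8]. Bounding a matrix-valued Gaussian chaos by flattenings of its coefficients goes back to [17], and Lemma E.2 follows that idea.

## B Preliminaries

**The sphere** [18]. If $\nu$ has density $f$ with respect to the uniform measure $\sigma$, then
$$\mathrm{KL}(\nu\|\sigma)\le\frac{\mathbb E_\nu\|\nabla\log f\|^2}{2(d-2)},\qquad W_2^2(\nu,\sigma)\le\frac{2\,\mathrm{KL}(\nu\|\sigma)}{d-2}.\tag{1}$$
Let $M$ be an $\mathcal H_t$-measurable PSD matrix with $\operatorname{tr}M\le a^2$ and $\|M\|\le b^2$. Couple the posterior of $v$ to a uniform vector using the second inequality. The triangle inequality in $L^2$ gives
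$$(\mathbb E\,v^\top Mv)^{1/2}\le a/\sqrt d+b\,\alpha_t.\tag{2}$$

**Sums** [19, 20]. Let $X_i$ be independent and centered, with $\|X_i\|\le b$. For symmetric $d\times d$ matrices,
$$\Big\|\sum X_i\Big\|_{L^p}\le C\Big(\sqrt p\,\Big\|\sum\mathbb EX_i^2\Big\|^{1/2}+pb\Big).\tag{3}$$
In a Hilbert space, (3) holds with variance $\sum\mathbb E\|X_i\|^2$. Also, without boundedness, Hilbert-valued sums satisfy
$$\Big\|\sum X_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum\|X_i\|_{L^p}^2\Big)^{1/2}.\tag{4}$$
A centered $d_1\times d_2$ matrix $X$ with jointly Gaussian entries satisfies
$$\mathbb E\|X\|\le\sqrt{2\log(d_1+d_2)\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)}.\tag{5}$$

**Dependent projections.** For any jointly distributed matrix $B$ and projection $P$,
$$\|P^\perp BP^\perp v\|_{L^2}\le\|Bv\|_{L^2}+C\|B\|_{L^p}\big(\|Pv\|_{L^2}+1/d\big).\tag{6}$$
Indeed, $\|P^\perp BP^\perp v\|\le\|Bv\|+\|B\|\|Pv\|$. The event $\|B\|>e\|B\|_{L^p}$ contributes at most $e^{2-p}\|B\|_{L^p}^2$ to $\mathbb E\|B\|^2$, and $\|Pv\|\le1$.

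## C Lower bounds

### C.1 Proof of Proposition 6.1

Define $\Pi_tM=M-P_t^\perp MP_t^\perp$. These are increasing orthogonal projections on $\mathrm{Sym}_d$, and observing $SP_t$ is equivalent to observing $\Pi_tS$. Write $B_{\le t}=\sum_{j\le t}B_j$.

**The score for $v$.** Fix a history with $\Pi_tS=M_0$, and let $F(S)=\prod_{j\le t}f_j(Y_j\mid S,\mathcal H_{j-1})$. Up to a factor independent of $v$, its likelihood is
$$\exp\Big(-\frac d4\|M_0-\theta\Pi_t(vv^\top)\|_F^2\Big)\;\mathbb E_{W'}F\big(M_0+\Pi_t^\perp(\theta vv^\top+W')\big),$$
where $W'$ is a fresh copy of $W$. The Euclidean gradient of its logarithm in $v$ is
$$\theta d\,(\Pi_tW)v+2\theta\,\mathbb E\big[(\Pi_t^\perp B_{\le t})v\mid v,\mathcal H_t\big].$$
Put $R_s=(\Pi_sW)v$. The first inequality in (1) and Jensen's inequality give
$$\alpha_t\le\frac{\theta d}{d-2}\Big(\|R_t\|_{L^2}+2\sum_{j\le t}e_{j,t}\Big).\tag{7}$$

**The revealed noise.** Let $\Delta_s=\Pi_s-\Pi_{s-1}$, and put
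$$D_s=(\Delta_sW)v=R_s-R_{s-1},\qquad J_s=\tfrac2d(\Delta_sB_{\le s-1})v .$$
Given $(v,\mathcal H_{s-1})$, the law of $\Pi_{s-1}^\perp W$ is its Gaussian prior tilted by $\prod_{j<s}f_j$. Take $E$ in the range of $\Pi_{s-1}^\perp$ and an affine function $g$ of $W$. Under this conditional law, integration by parts gives
$$\mathbb E\big[g\,\langle E,W-\tfrac2dB_{\le s-1}\rangle\big]=\tfrac2d\,\mathbb E\,\partial_Eg .$$

Let $E_i=(\mathbf e_iv^\top+v\mathbf e_i^\top)/2$, where $\mathbf e_i$ is a standard basis vector. Apply the identity with $E=\Delta_sE_i$, first for $g=1$ and then for $g=\langle E,W\rangle$. We obtain
$$\mathbb E[D_s-J_s\mid v,\mathcal H_{s-1}]=0,\qquad\mathbb E\|D_s\|^2=\frac2d\sum_i\mathbb E\|\Delta_sE_i\|_F^2+\mathbb E\langle D_s,J_s\rangle .$$
Since $R_{s-1}$ is determined by $(v,\mathcal H_{s-1})$, summing over $s$ yields
$$\mathbb E\|R_t\|^2=\frac2d\sum_i\mathbb E\|\Pi_tE_i\|_F^2+\sum_{s=1}^t\mathbb E\langle R_{s-1}+R_s,J_s\rangle .$$
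A direct calculation gives
$$2\sum_i\|\Pi_tE_i\|_F^2=d+1-(d+1-\operatorname{rank}P_t)\|P_t^\perp v\|^2\le d\|P_tv\|^2+K .$$

These formulas also hold at all earlier stages. Hence $R=\max_{s\le t}\|R_s\|_{L^2}$ satisfies
$$R^2\le\|P_tv\|_{L^2}^2+K/d+2R\sum_s\|J_s\|_{L^2},$$
and so $R\le\|P_tv\|_{L^2}+\sqrt{K/d}+2\sum_s\|J_s\|_{L^2}$.

By (2), $\|P_tv\|_{L^2}\le\sqrt{K/d}+\alpha_{t-1}$. Since $\Delta_s=\Pi_{s-1}^\perp-\Pi_s^\perp$, we have $\|J_s\|_{L^2}\le2\sum_{j<s}(e_{j,s-1}+e_{j,s})$. Substituting into (7) completes the proof. ∎

### C.2 Proof of Lemma 6.2 for local protocols

The protocol does not see $Y_0$. Therefore, given $S$, $v$, and the queries of the current round, the samples in $Y_0$ retain their product distribution. We use this fact here and in Appendix C.3.

Let $\nu_i$ be the output law of the $i$-th randomizer on a fixed input. On input $x$, its output has a density $q_i(y\mid x)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $\nu_i$. Let
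$$\bar q_i(y)=\mathbb E[q_i(y\mid x)\mid S],\qquad G_i(y)=\nabla_S\bar q_i(y).$$
Then $B_t=\sum_iG_i(y_i)/\bar q_i(y_i)$.

Differentiating through the added Gaussian noise shows that $G_i(y)$ is the mean of $g_i(y,a)$ over a clean sample $a$. For matrix and vector data respectively,
$$g_i(y,a)=\mathbb E_Z[Z\,q_i(y\mid a+Z)],\qquad g_i(y,a)=\frac1{2\eta}\mathbb E_z[(zz^\top-I)\,q_i(y\mid a+\sqrt\eta z)],$$
with $Z$ and $z$ standard Gaussian. We may replace $q_i$ by $q_i-1$, so Bessel's inequality gives $\|g_i\|_F\le C\varepsilon$. Also $\int g_i(y,a)\,d\nu_i(y)=0$.

Let $\hat G_i$ be the average of $g_i(\cdot,a)$ over the $k$ clean samples in $Y_0$. Put $M=\sum_i\int\hat G_i^2\,d\nu_i$, so that $\operatorname{tr}M\le Cm^2$. Let $V_t$ be spanned by the eigenvectors of $M$ with eigenvalue above $\operatorname{tr}M/k$, and let $Q$ project onto $V_t^\perp$. Define $\tilde B_t=B'+B''$ by
$$B'=\sum_i\frac{Q\hat G_i(y_i)Q}{\bar q_i(y_i)},\qquad B''=\sum_i\frac{(G_i-\hat G_i)(y_i)}{\bar q_i(y_i)} .$$
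Then $Q\tilde B_tQ=QB_tQ$. Given $(S,v,\mathcal H_{t-1})$, both sums have independent centered terms of Frobenius norm $O(1)$.

**The main term.** The conditional second moment of $B'$ is at most $e\,QMQ$, which has trace $O(m^2)$ and norm $O(m^2/k)$. By (3) and (2),
$$\|B'\|_{L^p}\le Cp\,(m/\sqrt k+1),\qquad\|B'v\|_{L^2}\le Cm/\sqrt d+Cm\,\alpha_{t-1}/\sqrt k .$$

**The estimation error.** Use the Hilbert norm $(\sum_i\int\|\cdot\|_F^2\,d\nu_i)^{1/2}$. The family $(G_i-\hat G_i)_i$ is the error of an average of $k$ i.i.d. elements of norm $O(m)$. By (4), its $L^p$ norm is $O(m\sqrt{p/k})$. The Hilbert version of (3) then gives $\|B''\|_{L^p,F}\le Cp\,(m/\sqrt k+1)$.

Finally, let $a_1$ be the first clean sample. Bounding the variance of the average by a second moment gives
$$\mathbb E\|B''v\|^2\le\frac ek\,\mathbb E\,v^\top\Big(\sum_i\int g_i(y,a_1)^2d\nu_i\Big)v\le\frac{Cm^2}k\big(d^{-1/2}+\alpha_{t-1}\big)^2 .$$
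The last step is (2), since the matrix is $\mathcal H_{t-1}$-measurable with trace $O(m^2)$.

These bounds give both claims about $\tilde B_t$. Independence also gives $\mathbb E\|B_t\|_F^2\le Cn\varepsilon^2$. ∎

### C.3 Proof of Lemma 6.2 for Gaussian protocols

Write $Y_t=\sum_i\phi_i(A_i)+w$, where $w$ has the standard Gaussian density $\gamma$. Define
$$\Lambda_w(\psi)=e^{\langle w,\psi\rangle-\|\psi\|^2/2},\qquad g_i(w,a,a')=\mathbb E_Z\big[Z\,\Lambda_w\big(\phi_i(a+Z)-\phi_i(a')\big)\big].$$
The argument of $\Lambda_w$ has norm at most $\mu$, and $p\mu^2=O(1)$ because $\delta\le1/d$. For $2\le q\le p$, a lognormal moment calculation gives $\|\Lambda_w(\psi)-1\|_{L^q}\le C\mu\sqrt q$. By Bessel's inequality, for all fixed $a,a'$,
$$\|g_i(w,a,a')\|_{L^q,F}\le C\mu\sqrt q.\tag{8}$$

**A formula for the score.** The density of $Y_t$ is $\mathbb E\,\gamma(y-\sum_j\phi_j(A_j))$. Its gradient in $S$ is
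$$\sum_i\mathbb E\Big[Z\,\gamma\Big(y-\phi_i(a+Z)-\sum_{j\ne i}\phi_j(A_j)\Big)\Big],$$
where $a$ is a fresh clean sample. Insert an independent $A_i$ in the $i$-th term and use $\gamma(w-\psi)=\gamma(w)\Lambda_w(\psi)$. This gives
$$B_t=\mathbb E\Big[\sum_i\beta_i\;\Big|\;S,v,\mathcal H_t\Big],\qquad\beta_i:=\mathbb E_a\,g_i(w,a,A_i).$$
In particular, $\mathbb E\|B_t\|_F^2\le Cm^2$ by (8).

Pair the clean and ordinary samples in $Y_0$ as $(a_l,a_l')_{l\le k}$. Let $\bar g_i(w)$ be the mean of $g_i(w,a,a')$ over a fresh pair, given $S$. Decompose $\sum_i\beta_i=\hat G+E'+E''$, where
$$\hat G=\frac1k\sum_{l,i}g_i(w,a_l,a'_l),\qquad E'=\sum_i(\beta_i-\bar g_i),\qquad E''=\sum_i\bar g_i-\hat G .$$

**The main term.** Condition on $\mathcal H_{t-1}$. Draw $(i,l)$ uniformly and put $\psi=\phi_i(a_l+Z)-\phi_i(a'_l)$. Then $\hat G$ equals the batch size times $\mathbb E_{i,l,Z}[Z\Lambda_w(\psi)]$.

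Lemma E.2 provides $V_t$ of dimension at most $k$. With $Q$ the projection onto $V_t^\perp$, it gives, for every history,
$$\|Q\hat GQ\|_{L^p}\le Cm\log^3d/\sqrt k .$$
The matrix $\mathbb E_w(Q\hat GQ)^2$ is $\mathcal H_{t-1}$-measurable and has trace $O(m^2)$ by (8). Hence (2) gives
$$\|Q\hat GQv\|_{L^2}\le Cm/\sqrt d+Cm\log^3d\;\alpha_{t-1}/\sqrt k .$$

**The error terms.** Condition on $S$, $v$, $w$, and the queries. Then $E'$ is a sum of at most $n$ independent centered terms, and $E''$ is an average of $k$ such terms. By (4), Minkowski's inequality, and (8),
$$\|E'\|_{L^p,F}\le Cp\,\mu\sqrt n\le Cp\sqrt m,\qquad\|E''\|_{L^p,F}\le Cp\,m/\sqrt k .$$
Under this conditioning, $(a,A_i)$ has the same law as $(a_1,a_1')$. Bounding variances by second moments gives
$$\mathbb E\|E'v\|^2\le\sum_i\mathbb E\|g_i(w,a_1,a'_1)v\|^2,\qquad\mathbb E\|E''v\|^2\le\frac1k\,\mathbb E\Big\|\sum_ig_i(w,a_1,a'_1)v\Big\|^2 .$$
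After averaging over $w$, both right sides are $\mathcal H_{t-1}$-measurable quadratic forms in $v$. Their traces are $O(m)$ and $O(m^2/k)$. By (2),
$$\|(E'+E'')v\|_{L^2}\le C(\sqrt m+m/\sqrt k)(d^{-1/2}+\alpha_{t-1}).$$

Set $\tilde B_t=\mathbb E[Q\hat GQ+E'+E''\mid S,v,\mathcal H_t]$. Then $Q\tilde B_tQ=QB_tQ$, and Jensen's inequality gives both bounds. ∎

### C.4 Proof of the lower bounds in Theorem 5.1

**The instance.** Let $\xi=C\sqrt{\log d/d}$ be as in Lemma E.3. For a small shift $b\ge\xi$, define $\theta>1$ by
$$\theta+\theta^{-1}-2=\frac{4+b+\xi}{\kappa-1}+2\xi.\tag{9}$$
Note that $\rho+\rho^{-1}-2=4/(\kappa-1)$ and $x+x^{-1}-2=4\sinh^2(\frac12\log x)$. Convexity of $\sinh$ gives $\log\rho\le\log\theta\le(1+O(b+\kappa\xi))\log\rho$. Since $\rho^r\le\sqrt d$,
$$\theta\le6,\qquad\theta^r\le\rho^r\,d^{O(b+\kappa\xi)}.\tag{10}$$

Put $N=2+b+\theta+\theta^{-1}-\xi$ and $\Sigma=((2+b)I+S)/N$. Let $\mathcal E$ be the event in Lemma E.3. On $\mathcal E$, the matrix $\Sigma$ is PSD and $1\le\lambda_1\le2$. By interlacing and (9), $\lambda_2\le(4+b+\xi)/N=1-1/\kappa$.

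For matrix data, take $b=\xi$ and apply the same affine map to the samples. Then Assumption 1 holds on $\mathcal E$, and $\theta^r=O(\rho^r)$.

**Success requires information.** On $\mathcal E$, the inequality $\lambda_1(S)\le\|W\|+\theta\langle v,v_1\rangle^2$ implies $\langle v,v_1\rangle^2\ge c/\kappa$.

Given $S$, the vector $v$ is independent of $\hat v$ and has density proportional to $\exp(\theta d\,v^\top Sv/2)$. This density is invariant under reflection of the $v_1$ coordinate. The cross term in $\langle\hat v,v\rangle^2$ therefore has mean zero, and a successful protocol satisfies
$$\mathbb E\langle\hat v,v\rangle^2\ge\mathbb E\big[\langle\hat v,v_1\rangle^2\langle v,v_1\rangle^2\big]\ge c/\kappa .$$
By (2), any history that contains its transcript has
$$\alpha\ge c/\sqrt\kappa.\tag{11}$$

**A first bound.** Let $Y$ be the transcript alone. We have $I(v;Y)\le I(v;Y\mid W)$. Given $W$, the score for $v$ is $2\theta\sum_tB_tv$. By (1) and $\mathbb E\|B_t\|_F^2\le Cm^2$, we get $I(v;Y)\le Cr^2m^2/d$. Thus (11) implies
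$$m\ge cd/(r\sqrt\kappa).\tag{12}$$

**The recursion.** Let $T=r$, and set
$$k=\lceil T^6\log^6d\,(1+m^2/d^2)\rceil,\qquad h=\sqrt{Tk/d},\qquad z_t=\alpha_t+h.\tag{13}$$
We claim that
$$1+m/d\ge\tilde\Omega(\sqrt d\,\rho^{-r}).\tag{14}$$
This is immediate if $k>d$, so assume $k\le d$. Then $m\le d^{3/2}$. Since $T\le\sqrt\kappa\log d$, Lemma 6.2 holds with $u\le Cd/T^3$.

Let stages $1,\dots,T$ be the rounds of the protocol, and let $P_t$ project onto $V_1+\dots+V_t$. Its rank is at most $Tk$, so $\|P_sv\|_{L^2}\le z_{s-1}$ by (2). For $1\le j\le s$, we may replace $B_j$ by $\tilde B_j$ in $e_{j,s}$. Since $z_t$ is nondecreasing, (6) gives
$$e_{j,s}\le CT^{-3}z_{s-1}.\tag{15}$$
The score $B_0$ of the extra samples is $\sqrt{3k/2}$ times a standard Gaussian matrix. Therefore $e_{0,s}\le\|B_0\|_{L^2}/d\le Ch$.

Proposition 6.1 now yields
$$z_t\le\theta(1+C/T)z_{t-1}+CTh,\qquad z_{-1}=h .$$
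Hence $z_T\le CT^2\theta^rh$, and (11) gives (14).

By (12), $m/d\ge\tilde\Omega(1+m/d)$. Thus $m\ge\tilde\Omega(d^{3/2}\rho^{-r})$. Substituting $m=\mu n$ or $m=\varepsilon\sqrt n$ proves both lower bounds. ∎

### C.5 Proof of Theorem 5.3

Use vector data, take $b=3\eta$ in (9), and divide the samples by $\sqrt N$. On $\mathcal E$ they have law $\mathcal N(0,\Sigma)$. Two changes to Appendix C.4 are needed.

**A cutoff.** Let $\mathcal K=\{S:-(2+\eta/2)I\preceq S\preceq9I\}$, and define
$$\chi(S)=\cos^2\Big(\frac\pi2\min\Big\{1,\frac2\eta\operatorname{dist}(S,\mathcal K)\Big\}\Big),$$
where the distance is in spectral norm. Begin stage $0$ by revealing a coin with success probability $\chi(S)$. If it fails, draw no samples and make all later $Y_t$ constant.

The coin always succeeds on $\mathcal E$, so (11) still holds. Whenever it succeeds, $\eta I\preceq\Sigma^\circ\preceq12I$, so the sampling laws are well defined. Its score has mean squared Frobenius norm at most $4\pi^2/\eta^2$. It therefore adds $O(1/d)$ to each $e_{0,s}$ and does not affect (12).

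**The score of the clean samples.** Let $X\in\mathbb R^{d\times k}$ contain the clean samples. Their score is
$$\tfrac12\big((\Sigma^\circ)^{-1}XX^\top(\Sigma^\circ)^{-1}-k(\Sigma^\circ)^{-1}\big).$$
Its norm is of order $d$, which is too large. We remove its strong directions with $L$ preliminary stages.

Put $\vartheta=1-\eta/12$, $L=\lceil C\log(\kappa\log d)\rceil$, and $T=L+r$. Choose $C$ so that $\vartheta^{2L}\le T^{-3}$. Define $k,h,z_t$ by (13), and again assume $k\le d$.

At stages $1\le s\le L$, let $Y_s$ be constant and let $P_s$ project onto the columns of $X,SX,\dots,S^{s-1}X$. These columns are known from the preceding stages. Then run the protocol, adding $V_t$ to the range of the projection as before. Bound (15) holds for all $j\ge1$.

Let $s'=\min(s,L)$ and $U_s=(I-\Sigma^\circ/12)^{s'}(\Sigma^\circ)^{-1}X$. The difference $(\Sigma^\circ)^{-1}X-U_s$ is a polynomial in $S$ of degree less than $s'$, applied to $X$. Hence $P_s^\perp(\Sigma^\circ)^{-1}X=P_s^\perp U_s$.

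Given $(S,v)$ and a successful coin, the columns of $U_s$ are i.i.d. Gaussian with covariance at most $\vartheta^{2s'}I/\eta$. Thus
$$\|U_sU_s^\top\|_{L^p}\le Cd\,\vartheta^{2s'},\qquad\|U_sU_s^\top v\|_{L^2}\le C\sqrt{dk}.$$
By (6), $e_{0,s}\le C(\vartheta^{2s'}z_{s-1}+h)$.

**Conclusion.** For $t\le L$, Proposition 6.1 gives $z_t\le CTz_{t-1}$. For $t>L$, it gives $z_t\le\theta(1+C/T)z_{t-1}+CTz_L$. Therefore
$$z_T\le(CT)^{L+3}\theta^rh .$$
Since $\log\kappa=o(\sqrt{\log d})$, we have $(CT)^{L+3}=d^{o(1)}$. Combining this with (10), (11), and (12) gives
$$\varepsilon\sqrt n\ge d^{3/2-O(\eta)-o(1)}\rho^{-r},$$
where the constant in $O(\eta)$ is universal. As $\eta$ is arbitrary, the theorem follows. ∎

## D The analysis of DP-Chebyshev

We prove Theorem 3.1. Each round is a permitted mechanism because $X_t$ and $R_t$ are public and each clipped term has norm at most $R_t$.

**One round.** Condition on $X_t$, which is independent of the current batch. Let $O$ be an orthonormal basis of its range. By A.2, with high probability all entries of all $A_iO$ are $O(\log(nd))$. On this event no clipping occurs.

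Let $\bar A$ be the batch mean. For $n_0\ge d$, Bernstein's inequality on nets of the unit spheres gives, with probability $1-d^{-2}$,
$$\|(\bar A-\Sigma)X_t\|\le C\sqrt{\frac d{n_0}}\,\|X_t\|,\qquad\|v_1^\top(\bar A-\Sigma)X_t\|\le C\sqrt{\frac{k+\log d}{n_0}}\,\|X_t\| .$$

The privacy noise in $G_t$ is sub-Gaussian in every direction, with scale $s=2R_t/(\mu n_0)$. In the local version, the randomizer of [9] is unbiased, and its output has density within a constant factor of uniform on a sphere of radius $O(R_t\sqrt{dk}/\varepsilon)$. The scale is then $s=O(R_t/(\varepsilon\sqrt{n_0}))$. The same nets bound the norm of this noise by $Cs\sqrt d$, and the norm of its $v_1$ row by $Cs\sqrt{k+\log d}$.

Let $\sigma=\|v_1^\top X_0\|\le1$. With probability $0.99$, $\sigma\ge c\sqrt{k/d}$. Put $H=4\Sigma/(1-1/\kappa)-2I$. With probability at least $0.9$, all rounds satisfy
$$X_{t+1}=HX_t-X_{t-1}+E_t,\qquad\|E_t\|\le\nu\|X_t\|,\qquad\|v_1^\top E_t\|\le\nu\sigma\|X_t\| .$$
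Here $\nu=\tilde O\big(\sqrt{d/n_0}+d\sqrt k/(\varepsilon n_0)\big)$, or $\nu=\tilde O\big(d\sqrt k/(\varepsilon\sqrt{n_0})\big)$ in the local version.

Let $q=r+1$. Since $\sqrt k=\tilde O(\sqrt d\rho^{-r})$, the stated sample sizes ensure $\nu\le1/(100q^3\kappa)$. If $k>d$, the same estimates give $\|G_0-\Sigma\|\le1/(100\kappa)$, and Wedin's theorem finishes the proof.

**The iteration.** Define polynomials by $u_{-1}=0$, $u_0=1$, and $u_{t+1}(x)=xu_t(x)-u_{t-1}(x)$. Then
$$X_t=u_t(H)X_0+\sum_{s<t}u_{t-1-s}(H)E_s .$$
On $v_1^\perp$, the spectrum of $H$ lies in $[-2,2]$, where $|u_t|\le t+1$. The top eigenvalue is $\omega+1/\omega$ for some $\omega\ge\rho$, and
$$\bar u_t:=u_t(\omega+1/\omega)=\sum_{j=0}^t\omega^{t-2j}\in[\omega^t,(t+1)\omega^t].$$

Suppose that $\|X_s\|\le2q(1+\sigma\omega^s)$ for all $s<t$. Summing the errors gives
$$\|(I-v_1v_1^\top)X_t\|\le q+2q^3\nu(1+\sigma\omega^t),\qquad\|v_1^\top X_t-\bar u_tv_1^\top X_0\|\le4q^3\nu\sigma\omega^t .$$
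These imply $\|X_t\|\le2q(1+\sigma\omega^t)$, so the bounds hold for all $t\le r$ by induction.

Our choice of $k$ ensures $\sigma\omega^r\ge10q$. Thus $\|X_r\|\ge0.96\,\sigma\omega^r$ and $\|(I-v_1v_1^\top)X_r\|\le0.13\,\sigma\omega^r$. The sine of the angle between $\hat v$ and $v_1$ is at most the ratio of the second norm to the first, which is below $1/2$. ∎

## E Technical lemmas

**Lemma E.1 (Deflation).** Let $Z$ be a standard Gaussian in $\mathrm{Sym}_d$. Let $a,b$ be random vectors of norm at most one in separable Hilbert spaces, depending arbitrarily on $Z$. For every real $k>0$, there is a subspace $V\subset\mathbb R^d$ of dimension at most $k$ such that
$$\beta(U,U'):=\mathbb E\langle Ua,ZU'b\rangle\le C\log^2d/\sqrt k$$
for all linear maps $U,U'$ into $V^\perp$ with Frobenius norm at most one.

*Proof.* For $0\le j\le\log_2d$, call $(U,U')$ *$j$-flat* if both maps have Frobenius norm at most $1$ and operator norm at most $2^{-j/2}$, and one of them has rank at most $2^j$.

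Let $\tau=C\log d/\sqrt k$ and start from $V=\{0\}$. While some $j$-flat pair with ranges in $V^\perp$ has $\beta>\tau$, add the range of its low-rank member to $V$. This takes at most $d$ steps. By continuity, the pairs can be taken from a countable dense family, so the construction is measurable in any parameters.

Fix $j$ and the side of the low-rank member, say the left. Suppose that $L$ selected pairs $(U_l,U_l')$ have this type. The ranges of the $U_l$ are mutually orthogonal, and
$$L\tau\le\mathbb E\Big\|\sum_lU_l^\top ZU'_l\Big\| .$$
Write $Z=(\Gamma+\Gamma^\top)/2$, where $\Gamma$ has i.i.d. standard Gaussian entries. For $X=\sum_lU_l^\top\Gamma U'_l$, orthogonality removes the cross terms:
$$\mathbb EXX^\top=\sum_l\|U'_l\|_F^2\,U_l^\top U_l,\qquad\mathbb EX^\top X=\sum_l\|U_l\|_F^2\,U_l'^\top U'_l .$$
Both have norm at most $L2^{-j}$. Also, $X$ acts between fixed spaces of dimension at most $d^2$. By (5), $L\tau\le C\sqrt{L2^{-j}\log d}$, so $L2^j\le C\log d/\tau^2$. Summing over the $O(\log d)$ types gives $\dim V\le k$.

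Now take any $U,U'$ as in the statement. Let $U^j$ be the part of the singular value decomposition of $U$ with indices in $[2^j,2^{j+1})$, and define $U'^j$ likewise. The $i$-th singular value of either map is at most $i^{-1/2}$. Therefore
$$\beta(U,U')=\sum_j\big[\beta(U^j,U'^{\ge j})+\beta(U^{>j},U'^j)\big]$$
is a sum over $O(\log d)$ flat pairs. Each contributes at most $\tau$. ∎

**Lemma E.2.** Let $Z$ be a standard Gaussian in $\mathrm{Sym}_d$. Let $\psi\in\mathbb R^D$ be jointly distributed with $Z$, with $\|\psi\|\le\mu$ and $p\mu^2=O(1)$. Put $G(w)=\mathbb E[Z\Lambda_w(\psi)]$. For every $k\ge1$, there is a projection $Q$ with kernel of dimension at most $k$ such that, for $w\sim\mathcal N(0,I_D)$,
$$\|QG(w)Q\|_{L^p}\le C\mu\log^3d/\sqrt k .$$

*Proof.* Take independent copies $(Z_i,\psi_i)_{i\le p}$, and write $Z_i^Q=QZ_iQ$. Since $p$ is even, integrating out $w$ gives
$$\mathbb E\|QG(w)Q\|^p\le\mathbb E\operatorname{tr}(QG(w)Q)^p=\mathbb E\Big[\operatorname{tr}(Z_1^Q\cdots Z_p^Q)\prod_{i<j}e^{\langle\psi_i,\psi_j\rangle}\Big].\tag{16}$$

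Let $f(\psi)=\bigoplus_{l\ge0}\psi^{\otimes l}/\sqrt{l!}$. This vector lies in a separable Hilbert space $\mathcal F$, and $\langle f(\psi),f(\psi')\rangle=e^{\langle\psi,\psi'\rangle}$. Assign one copy of $\mathcal F$ to each pair $i<j$, and define
$$T_i=\mathbb E\big[Z^Q\otimes a_ib_i^\top\big],\qquad a_i=f(\psi)^{\otimes(i-1)},\quad b_i=f(\psi)^{\otimes(p-i)} .$$
The input factors of $T_i$ are $\mathbb R^d$ and the copies $(i,j)$ with $j>i$. Its output factors are $\mathbb R^d$ and the copies $(j,i)$ with $j<i$. Extend $T_i$ by the identity on the copies $(j,j')$ with $j<i<j'$, which does not change its norm.

In the product $T_1\cdots T_p$, the copy $(i,j)$ is created by $T_j$ and contracted by $T_i$. This produces the factor $e^{\langle\psi_i,\psi_j\rangle}$. Hence the right side of (16) equals $\operatorname{tr}(T_1\cdots T_p)$, which is at most $d\prod_i\|T_i\|$.

A unit vector in $\mathbb R^d\otimes\mathcal F^{\otimes l}$ is a linear map into $\mathbb R^d$ of Frobenius norm one. So $\|T_i\|$ is the supremum of $\mathbb E\langle Ua_i,ZU'b_i\rangle$ over maps $U,U'$ into the range of $Q$ with Frobenius norm at most one.

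Let $a_i^0,b_i^0$ be the values of $a_i,b_i$ at $\psi=0$. As $\mathbb EZ=0$, we may replace $a_ib_i^\top$ by
$$(a_i-a_i^0)b_i^\top+a_i^0(b_i-b_i^0)^\top .$$
Each difference has norm at most $\sqrt{e^{p\mu^2}-1}\le C\mu\sqrt p$, and the other factors have norm $O(1)$.

Apply Lemma E.1 to these $2p$ pairs, each with dimension budget $k/(2p)$. Let $Q$ project onto the orthogonal complement of the sum of the resulting subspaces. Then $\|T_i\|\le C\mu\,p\log^2d/\sqrt k$ for every $i$. Taking $p$-th roots in (16) completes the proof. ∎

**Lemma E.3.** Let $1+d^{-1/4}\le\theta\le6$ and $\xi=C\sqrt{\log d/d}$. With probability at least $0.99$,
$$\|W\|\le2+\xi\qquad\text{and}\qquad\lambda_1(S)\ge\theta+\theta^{-1}-\xi .$$

*Proof.* The first bound is the standard norm bound for the Gaussian orthogonal ensemble [21].

For the second, tridiagonalize $W$ in a basis that starts with $v$. The diagonal entries are $\mathcal N(0,2/d)$, and the $j$-th off-diagonal entry is distributed as $\chi_{d-j}/\sqrt d$ [22]. With high probability, the first $\lceil\sqrt d\rceil$ of these are within $O(\sqrt{\log d/d})$ of $0$ and $1$, respectively. The spike adds $\theta$ to the first diagonal entry.

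The infinite tridiagonal matrix with diagonal $(\theta,0,0,\dots)$ and unit off-diagonal entries has eigenvector $(\theta^{-j})_{j\ge0}$, with eigenvalue $\theta+\theta^{-1}$. Truncating this vector to $\lceil\sqrt d\rceil$ coordinates changes its Rayleigh quotient by $O(\theta^{-\sqrt d})$. Using it as a test vector for $S$ proves the claim. ∎
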